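# Inertial adaptive observer design for Dahl rolling contact ODE-PDE systems with slowly varying slip and an arbitrary road friction profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a single-track vehicle with distributed Dahl tires on a road whose friction parameter is an arbitrary measurable function of position, between known positive bounds. The axles carry their static loads and share the same pressure shape. An observer is designed that recovers the sideslip and the friction profile, pointwise, from inertial and steering signals alone. The guarantees concern turns in which the front slip stays away from zero and both slips change sufficiently little over one contact length. The pressure may be uniform, at any slip level, or positive or parabolic, below explicit slip levels. No further excitation is required. If the vehicle is not neutral steer, the sideslip error decays exponentially with the travelled distance, and the friction error decays exponentially with the distance behind the front tire. Small errors in the measurements, and in derivatives of the front signals, enter both bounds linearly. Conversely, a neutral steer vehicle admits no such observer, and the exponential dependence on the lag can be improved only in its rate once exponentially small measurement errors are admitted.

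## 1 Introduction

Distributed friction models describe a rolling tire by a hyperbolic partial differential equation (PDE) for the deflection of the tread (Canudas-de-Wit et al. 2003; Deur et al. 2004). Coupled with the ordinary differential equations (ODEs) of the chassis, they give semilinear ODE-PDE vehicle models (Romano et al. 2026b). Two quantities in these models are both important and hard to measure: the sideslip, which is needed for stability control, and the friction coefficient, which is also needed to map the condition of the road.

Romano et al. (2026a) estimated both with an exponentially convergent adaptive observer. Their design uses sensors inside the tires, which supply two Lagrangian derivatives of the deflection at the leading edge. It assumes persistent excitation and constant friction parameters. However, a road is worth mapping precisely because its friction is not constant. On patchy ice, friction changes within a single contact patch. The unknown is then a function, which enters the tire force nonlinearly, and a drop in force may be attributed either to less slip or to less friction. This paper asks whether the motion of the chassis can separate the two, and what the tire sensors provide that the chassis cannot.

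For static tire models, observers with convergence guarantees were developed by Grip et al. (2008) and Shao et al. (2019), with a constant friction parameter and under excitation conditions. Carnier et al. (2023) handle abrupt changes by detection and reinitialization, and Ojala (2026) maps friction along a route using a lumped model and Kalman filtering. For distributed tires, Romano et al. (2026c) reconstruct the state from yaw rate and lateral acceleration, but in the linearized model, where friction does not appear. No convergence result seems to be available when friction is an unknown function of position in a distributed contact.

Three results are established here.

First, when the slip is known and bounded away from zero, the force of one contact determines the friction profile at every scale, with an error that is exponentially small in the lag (Theorem 3.1). For uniform pressure, this holds for every bounded measurable slip signal of this kind. For other positive pressures and for the parabolic one, bounds on the level and variation of the slip are needed.

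Second, the slip need not be known. The rear axle passes over the road that the front axle has just probed, and the yaw balance forces the two to work repeatedly at almost the same normalized slip. If the vehicle is not neutral steer and the slips vary slowly on the scale of the patch, this gives an approximate sideslip estimate in every bounded manoeuvre (Theorem 3.2). In turns, it gives an exponentially convergent joint observer (Theorem 3.3), which is the main result. Slow variation is required of the slips only, and it leaves no residual error.

Third, the exclusion of neutral steer is necessary, the lag is unavoidable for any robust estimator, and the bound on the slip level cannot be dropped from the first result (Theorems 3.4–3.6).

Several ingredients have antecedents. The short-patch regime was used for stabilization by Romano et al. (2026d). Trading delay for accuracy is classical in the inversion of nonminimum-phase systems (Devasia et al. 1996; Marro and Zattoni 2010), and chains of delayed observers go back to Germani et al. (2002). The contraction in Section 3.1 is a nonlinear, time-varying counterpart of the Eneström–Kakeya argument for monotone kernels (Pólya 1918). A fixed front-to-rear stiffness ratio was exploited with linear tires by Sierra et al. (2006).

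### Notation

A prime denotes the derivative of a function of one variable, and $\|\cdot\|_\infty$ the essential supremum over the interval under consideration. The space $W^{k,\infty}$ carries the norm $\sum_{j\le k}\|g^{(j)}\|_\infty$. The indicator function of a set $S$ is $1_S$.

## 2 Problem statement

This section presents the model, the available signals, and the assumptions.

### 2.1 Structure of the ODE-PDE system

The vehicle is that of Romano et al. (2026a, Section 4.1), with the nominal friction curves $\mu_i\equiv1$ used in their simulations. It has constant speed $v_x$, mass $m$, yaw inertia $I_z$, and axle distances $l_1,l_2$. The tires have contact lengths $L_i$, micro-stiffnesses $\sigma_i$, and a common normalized pressure $p$. The vertical loads are the static ones, so that $l_1F_{z1}=l_2F_{z2}$. The friction parameter is now attached to the road.

Let $s=v_xt$ be the travelled distance, $\beta=v_y/v_x$ the sideslip, and $\rho=r/v_x$ the scaled yaw rate. Let $z_i$ be the bristle deflection multiplied by $\sigma_i/2$, and $f_i$ the axle force divided by $F_{zi}$. For $i\in\{1,2\}$, the model reads

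$$\beta'=-a_1f_1-a_2f_2-\rho,\qquad \rho'=a_3(f_2-f_1),\tag{1a}$$

$$L_i\partial_sz_i+\partial_\xi z_i=u_i(s)-\theta(s-d_i-L_i\xi)\,|u_i(s)|\,z_i,\qquad \xi\in(0,1),\tag{1b}$$

$$z_i(0,s)=0,\qquad f_i(s)=\int_0^1p(\xi)z_i(\xi,s)\,\mathrm d\xi,\tag{1c}$$

with $a_i=F_{zi}/(mv_x^2)$ and $a_3=l_1F_{z1}/(I_zv_x^2)$. The normalized slips are

$$u_1=c_1(\beta+l_1\rho-\delta_1),\qquad u_2=c_2(\beta-l_2\rho-\delta_2),\qquad c_i\triangleq\sigma_iL_i,\tag{2}$$

where $\delta_1,\delta_2$ are the steering angles. The vehicle is understeer if $c_1<c_2$, oversteer if $c_1>c_2$, and neutral steer if $c_1=c_2$.

In (1b), $d_1=0$, and $d_2=d>0$ is the distance between the two leading edges. Thus $x=s-d_i-L_i\xi$ is the road position of a bristle, and $1/\theta(x)$ is the friction coefficient there. The function $\theta$ and the initial conditions (ICs) are unknown. All other parameters are known, and $\bar L\triangleq\max\{L_1,L_2\}$.

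The following assumption is in force throughout.

**Assumption 2.1** (Road and pressure). The function $\theta$ is measurable, with values in $\Theta=[\underline\theta,\bar\theta]$, where $0<\underline\theta<\bar\theta$. Any such function is called a *road*. The pressure $p\in C^2([0,1];\mathbb R_{\ge0})$ has unit integral. Either $p(1)>0$, in which case $n\triangleq0$, or $p(0)=p(1)=0\ne p'(1)$, in which case $n\triangleq1$. In both cases, $p_*\triangleq p^{(n)}(1)$.

The road position is constant along the characteristics of (1b). For $\vartheta\in\Theta$ and bounded $u$, let $\zeta_L[\vartheta,u](x,s)$ therefore denote the solution of

$$L\partial_s\zeta=u(s)-\vartheta|u(s)|\zeta,\qquad \zeta|_{s=x}=0,\qquad s\in[x,x+L],\tag{3}$$

and define

$$\mathcal F_L[\theta,u](s)\triangleq\int_0^1p(\xi)\,\zeta_L[\theta(s-L\xi),u](s-L\xi,s)\,\mathrm d\xi.\tag{4}$$

**Lemma 2.1** (Well-posedness). *The solutions of (3) satisfy*

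$$|\zeta_L[\vartheta,u]|\le\min\{1/\vartheta,\|u\|_\infty\},\tag{5a}$$

$$|\zeta_L[\hat\vartheta,\hat u]-\zeta_L[\vartheta,u]|\le2\|\hat u-u\|_\infty+\|u\|_\infty^2|\hat\vartheta-\vartheta|.\tag{5b}$$

*For bounded ICs and continuous steering inputs, (1)–(2) has a unique global solution along characteristics.*

*Proof.* The bound (5a) follows from $L\partial_s|\zeta|\le|u|(1-\vartheta|\zeta|)$. Let $e=\hat\zeta-\zeta$ be the difference of two solutions. If only the parameter changes, then $L\partial_se=-\hat\vartheta|u|e-(\hat\vartheta-\vartheta)|u|\zeta$. If only the slip changes, then

$$L\partial_se=-\vartheta|u|e+(\hat u-u)-\vartheta\hat\zeta(|\hat u|-|u|).$$

Performing the two changes in this order and using (5a) gives (5b). The same computation applies to characteristics issuing from the initial line, with constants that depend on the IC. Hence each force is a causal, globally Lipschitz function of the slip in the supremum norm, and Picard iteration applies to (1a). ∎

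The vehicle is observed for $s\in[0,H]$, where $H$ is the present position. The ICs are imposed at some $s\le-\bar L$, so the initial deflections have left the patches by $s=0$. On the observed interval,

$$f_1=\mathcal F_{L_1}[\theta,u_1],\qquad f_2(\cdot+d)=\mathcal F_{L_2}[\theta,u_2(\cdot+d)],\qquad |f_i|\le1/\underline\theta.\tag{6}$$

Three functions are used repeatedly:

$$Z(\vartheta,w)\triangleq\int_0^w\mathrm e^{-\vartheta|\tau|}\,\mathrm d\tau,\qquad G\triangleq-\partial_\vartheta Z,\qquad \Phi(\vartheta,\mathsf u)\triangleq\int_0^1p(\xi)Z(\vartheta,\mathsf u\xi)\,\mathrm d\xi.\tag{7}$$

If $u$ does not change sign, then $\zeta_L[\vartheta,u](x,s)=Z(\vartheta,L^{-1}\int_x^su)$. In particular, $\Phi$ is the steady-state tire characteristic. Fix slip levels $0<\underline u<\bar u$. For $\vartheta\in\Theta$ and $|\mathsf u|\le2\bar u$,

$$0<m_0\triangleq\mathrm e^{-2\bar\theta\bar u}\int_0^1\xi p(\xi)\,\mathrm d\xi\le\partial_{\mathsf u}\Phi(\vartheta,\mathsf u)\le1.\tag{8}$$

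Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $p,\Theta,\underline u,\bar u,c_1,c_2$. They do not depend on the road, the horizon, the speed, or the inertial parameters, and they depend on the contact lengths only through $c_1,c_2$.

### 2.2 Assumptions and available measurements

The sensors provide the steering angles, the yaw rate, and the lateral and yaw accelerations. The two accelerations equal $-v_x^2(a_1f_1+a_2f_2)$ and $v_x^2a_3(f_2-f_1)$, and hence determine both forces. The *record* thus consists of possibly inexact signals $\rho^{\mathrm m},\delta_i^{\mathrm m},f_i^{\mathrm m}$ on $[0,H]$.

Dead reckoning gives

$$\beta^{\mathrm m}(s)\triangleq-\int_0^s(a_1f_1^{\mathrm m}+a_2f_2^{\mathrm m}+\rho^{\mathrm m}),$$

which leaves $\beta_0\triangleq\beta(0)$ undetermined. For a trial value $b$ of $\beta_0$, let $u_i^b$ be obtained by inserting $b+\beta^{\mathrm m}$, $\rho^{\mathrm m}$, and $\delta_i^{\mathrm m}$ in (2). Then

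$$u_i^b=u_i+c_i(b-\beta_0)+\tilde u_i,\tag{9}$$

where $\tilde u_i$ does not depend on $b$. With $\tilde f_i\triangleq f_i^{\mathrm m}-f_i$, the measurement errors are quantified by

$$\begin{aligned}\nu_0&\triangleq\|\beta_0+\beta^{\mathrm m}-\beta\|_\infty+\sum_{i=1}^2\bigl(\|\tilde u_i\|_\infty+\|\tilde f_i\|_\infty\bigr),\\ \nu&\triangleq\nu_0+\sum_{j=1}^{n}L_1^j\|\tilde u_1^{(j)}\|_\infty+\sum_{j=1}^{n+1}L_1^j\|\tilde f_1^{(j)}\|_\infty.\end{aligned}\tag{10}$$

Both vanish for exact sensors, and both include the drift accumulated over $[0,H]$. A supremum bound on the force error cannot suffice for pointwise recovery of the road, because altering $\theta$ on an interval of length $h$ changes $f_i$ only by $O(h/L_i)$.

**Assumption 2.2** (Boundedness and slip rate). On $[0,H]$, $|\rho|\le\bar\rho$ and $|u_i|\le\bar u$. The slips are Lipschitz continuous, with $\bar L\|u_i'\|_\infty\le\epsilon$ for a known $\epsilon\in(0,1]$.

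**Remark 1.** The number $\epsilon$ bounds the change of slip over one contact length. By (1a), (2), and (6),

$$|u_i'|\le c_i\bigl[(a_1+a_2+2l_ia_3)/\underline\theta+\bar\rho+|\delta_i'|\bigr],$$

however irregular the road may be. For bounded steering rates, $\epsilon$ therefore tends to zero with $\bar L$ at fixed $c_1,c_2$.

The last assumption involves

$$\bar\kappa\triangleq\bar\theta\bar u,\qquad \psi(\kappa)\triangleq\frac{\kappa^2}{\mathrm e^\kappa-1-\kappa}.$$

Since $1/\psi$ is a power series with positive coefficients, $\psi$ decreases from $2$ to $0$ on $\mathbb R_{>0}$.

**Assumption 2.3** (Pressure and slip level). One of the following holds.

- (a) $p>0$ on $[0,1]$, and $\alpha\triangleq\max(-p'/p)<\psi(\bar\kappa)$.
- (b) $p(\xi)=6\xi(1-\xi)$, and $\bar\kappa\le1$.

For uniform pressure, (a) holds at every slip level.

## 3 Adaptive observer design

Section 3.1 recovers the road from one contact whose slip is approximately known. Section 3.2 removes the need to know the slip, and Section 3.3 establishes the limits of any design. Turns are taken to have positive slip. The opposite case follows by changing the signs of all states and inputs.

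### 3.1 Friction profile identifier

In this subsection, lengths are measured in contact lengths, so that $L=1$. Let $u:[0,H]\to[\underline u,\bar u]$ belong to $W^{n,\infty}$, and set

$$w(x,s)\triangleq\int_x^su,\qquad B(\vartheta,x,s)\triangleq p(s-x)Z(\vartheta,w(x,s)).$$

On $[1,H]$, the force is $f(s)=\int_{s-1}^sB(\theta(y),y,s)\,\mathrm dy$. The deflection with which the bristle at $x$ leaves the patch is $E(\theta(x),x)$, where

$$E(\vartheta,x)\triangleq Z(\vartheta,w(x,x+1)).$$

This function is strictly decreasing in $\vartheta$, with $-\partial_\vartheta E\ge G(\bar\theta,\underline u)>0$.

Extend $s\mapsto B(\vartheta,y,s)$ by zero outside $[y,y+1]$. Among its derivatives of order at most $n$, the only jump is that of the $n$th derivative at $s=y+1$, and it equals $-p_*E(\vartheta,y)$. Differentiating in the sense of distributions and integrating over $y$ shows that $f\in W^{n+1,\infty}$. Moreover, for any monic real polynomial $D$ of degree $n+1$ and almost every $x\in[0,H-1]$,

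$$\begin{aligned}(D(\partial)f)(x+1)&=-p_*E(\theta(x),x)+J[\theta](x),\\ J[\theta](x)&\triangleq\int_x^{x+1}(D(\partial_s)B)(\theta(y),y,x+1)\,\mathrm dy.\end{aligned}\tag{11}$$

Equation (11) expresses the friction at $x$ through the force and the friction *ahead* of $x$. The following property makes this dependence a contraction.

**Definition 3.1.** Let $q\in(0,1)$. The slip $u$ is *$(D,q)$-dominant* if, for all $\vartheta\in\Theta$ and $x\in[0,H-1]$,

$$\int_x^{x+1}\Bigl|D(\partial_s)\bigl[p(s-x)G(\vartheta,w(x,s))\bigr]\Bigr|\,\mathrm ds\le q\,|p_*|\,G(\vartheta,w(x,x+1)),\tag{12}$$

and if, in the case $n=1$, also $\|u'\|_\infty\le1$.

Condition (12) does not involve the unknown road.

**Lemma 3.1.** *In each of the following cases, there is a pair $(D,q)$, independent of $H$, for which all the indicated slips $u:[0,H]\to[\underline u,\bar u]$ are dominant.*

1. *The pressure is positive, $\varrho\in(0,1]$ satisfies $\varrho\psi(\bar\kappa)>\alpha=\max(-p'/p)$, and $u$ is measurable with $u(s)\ge\varrho u(y)$ whenever $y\le s\le y+1$.*
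2. *Assumption 2.3 holds and $\|u'\|_\infty\le\epsilon_0$, where $\epsilon_0>0$ depends only on $p,\Theta,\underline u,\bar u$.*

*In particular, for uniform pressure, case 1 with $\varrho=\underline u/\bar u$ covers every measurable slip with values in $[\underline u,\bar u]$.*

*Proof.* See Appendix A. ∎

The identifier is a chain of copies of the tire PDE, each running one contact length behind its predecessor. It is driven by a measured force $f^{\mathrm m}\in W^{n+1,\infty}$ and a slip estimate $\hat u\in W^{n,\infty}$ with values in $[\underline u/2,2\bar u]$. Let $\hat E$ and $\hat J$ be defined with $\hat u$ in place of $u$. Starting from any road $\hat\theta_0$, set, for $x\in[0,H-k-1]$,

$$\begin{aligned}Y_k(x)&\triangleq\hat E(\hat\theta_k(x),x)+p_*^{-1}\Bigl(D(\partial)\bigl(\mathcal F_1[\hat\theta_k,\hat u]-f^{\mathrm m}\bigr)\Bigr)(x+1),\\ \hat\theta_{k+1}(x)&\triangleq\operatorname*{arg\,min}_{\vartheta\in\Theta}\bigl|\hat E(\vartheta,x)-Y_k(x)\bigr|.\end{aligned}\tag{13}$$

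Thus the trailing-edge deflection of the $k$th copy is corrected by its force error and then converted into a friction value. The minimizer is unique by monotonicity. The estimate $\hat\theta_k(x)$ uses only data from $[x,x+k]$.

**Theorem 3.1.** *Let $u$ be $(D,q)$-dominant, and let $\lambda_0\in(q,1)$. For every road $\theta$, every initial road $\hat\theta_0$, and every integer $0\le k<H$,*

$$\|\hat\theta_k-\theta\|_{L^\infty(0,H-k)}\le C\Bigl(\lambda_0^k+\|\hat u-u\|_{W^{n,\infty}}+\|f^{\mathrm m}-f\|_{W^{n+1,\infty}}\Bigr),\tag{14}$$

*where $C$ depends only on $p,\Theta,\underline u,\bar u,D,q,\lambda_0$.*

*Proof.* Denote the sum of the last two norms in (14) by $\nu_1$. Applying (11) to the true contact and to the $k$th copy gives

$$Y_k(x)=E(\theta(x),x)+p_*^{-1}\bigl(\hat J[\hat\theta_k]-J[\theta]\bigr)(x)+O(\nu_1).$$

The integrand of $J$ is a smooth function of $\vartheta$, $w$, and $u(s)$. When $n=1$, it is also affine in $u'(s)$, which is bounded by one. Hence $|\hat E-E|\le C\nu_1$ and $|\hat J[\hat\theta_k]-J[\hat\theta_k]|\le C\nu_1$.

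The number $\hat E(\hat\theta_{k+1}(x),x)$ is the projection of $Y_k(x)$ onto the interval $\hat E(\Theta,x)$. It is therefore at least as close to $\hat E(\theta(x),x)$ as $Y_k(x)$ is. For $k\ge1$, define

$$e_k(x)\triangleq|E(\hat\theta_k(x),x)-E(\theta(x),x)|.$$

The preceding observations yield

$$e_{k+1}(x)\le(P_ke_k)(x)+C\nu_1,\qquad (P_kg)(x)\triangleq\int_x^{x+1}\pi_k(x,y)g(y)\,\mathrm dy,\tag{15}$$

with

$$\pi_k(x,y)\triangleq\frac{\bigl|(D(\partial_s)B)(\hat\theta_k(y),y,x+1)-(D(\partial_s)B)(\theta(y),y,x+1)\bigr|}{|p_*|\,e_k(y)}.$$

The kernel is set to zero if $e_k(y)=0$, if $y\notin[x,x+1]$, or if $x\notin[0,H-k-1]$.

Let $\Theta_y$ be the interval with endpoints $\hat\theta_k(y)$ and $\theta(y)$. Then $e_k(y)=\int_{\Theta_y}G(\vartheta,w(y,y+1))\,\mathrm d\vartheta$, whereas the numerator of $\pi_k$ is at most

$$\int_{\Theta_y}\Bigl|D(\partial_s)\bigl[p(s-y)G(\vartheta,w(y,s))\bigr]\Bigr|_{s=x+1}\mathrm d\vartheta.$$

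The last integrand is bounded, and $G(\vartheta,w(y,y+1))\ge G(\bar\theta,\underline u)$. Consequently, $\pi_k\le\Pi$ for a constant $\Pi$. Integrating in $x$ and using (12) gives $\int\pi_k(x,y)\,\mathrm dx\le q$. Therefore,

$$\|P_k\|_{L^1\to L^1}\le q,\qquad \|P_k\|_{L^1\to L^\infty}\le\Pi.$$

Consider a product of $j\ge1$ of these operators applied to the constant function $1$. Its value at $x$ is unchanged if $1$ is replaced by $1_{[x,x+j]}$, and is thus at most $\Lambda_j\triangleq\Pi jq^{j-1}$. Put $\Lambda_0\triangleq1$. Since the operators are positive and $e_1\le\bar u$, iterating (15) provides

$$e_k\le\bar u\Lambda_{k-1}+C\nu_1\sum_{j\ge0}\Lambda_j\le C(\lambda_0^k+\nu_1).$$

Finally, $e_k\ge G(\bar\theta,\underline u)|\hat\theta_k-\theta|$. This proves (14) for $k\ge1$, and the case $k=0$ is trivial. ∎

**Remark 2.** Theorem 3.1 applies to each axle separately. If the slips are measured, for instance through the first boundary signal of Romano et al. (2026a), the axles may therefore have different pressures and unrelated friction profiles.

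### 3.2 Adaptive observer

Returning to the original units, introduce the window length $W\triangleq\bar L/\sqrt\epsilon$. A point $x$ is *admissible* if $\bar L\le x\le H-W-d$. For such a point, set $\mathcal I_x\triangleq[x-\bar L,x+W]$ and

$$\langle g\rangle_x\triangleq\frac1W\int_x^{x+W}g(s)\,\mathrm ds,\qquad M(x)\triangleq\bigl\langle f_2(\cdot+d)-f_1\bigr\rangle_x.\tag{16}$$

The imbalance $M$ compares the two axles *on the same piece of road*. Its measured version $M^{\mathrm m}$ satisfies $|M^{\mathrm m}-M|\le\nu_0$. By Assumption 2.2, $u_1$ and $u_2(\cdot+d)$ differ on $\mathcal I_x$ by at most $\sqrt\epsilon$ from their values at $x$.

On an irregular road, the force need not be close to the steady-state characteristic at any given position. Its window average is close, however, and the remainder is small also in the Lipschitz sense. For $L\le\bar L$ and a constant $\mathsf u$, write

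$$\mathcal R_L[\theta,u,\mathsf u]\triangleq\bigl\langle\mathcal F_L[\theta,u]-\Phi(\theta(\cdot),\mathsf u)\bigr\rangle_x.\tag{17}$$

**Lemma 3.2.** *Let $\theta,\hat\theta$ be roads, $|\mathsf u|\le2\bar u$, and $|u-\mathsf u|\le\eta$ on $\mathcal I_x$, with $\eta\ge\sqrt\epsilon$. Then*

$$|\mathcal R_L[\theta,u,\mathsf u]|\le C\eta.\tag{18a}$$

*If $\tau\in\mathbb R$, and $u$, $\mathsf u$, $u+\tau$, $\mathsf u+\tau$ take values in $[\underline u/2,2\bar u]$ on $\mathcal I_x$, then also*

$$\bigl|\mathcal R_L[\hat\theta,u+\tau,\mathsf u+\tau]-\mathcal R_L[\theta,u,\mathsf u]\bigr|\le C\eta\bigl(\|\hat\theta-\theta\|_{L^\infty(\mathcal I_x)}+|\tau|\bigr).\tag{18b}$$

*Proof.* See Appendix B. ∎

Suppose that $c_1\ne c_2$. A first estimate of $\beta_0$ is the unique solution $b=b^\circ(x)$ of the linear equation

$$u_1^b(x)=u_2^b(x+d).$$

It uses no tire parameter other than the ratio $c_2/c_1$.

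**Theorem 3.2.** *Suppose that $c_1\ne c_2$ and that Assumption 2.2 holds. For every road and every admissible $x$,*

$$|u_2(x+d)-u_1(x)|+|b^\circ(x)-\beta_0|\le C\bigl(|M^{\mathrm m}(x)|+\sqrt\epsilon+\nu_0\bigr).\tag{19}$$

*Moreover, every interval of admissible points of length $S$ contains a point at which*

$$|M^{\mathrm m}(x)|\le\frac KS+\nu_0,\qquad K\triangleq\frac{2\bar\rho}{a_3}+\frac{2d}{\underline\theta}.\tag{20}$$

*Proof.* By (6) and (18a),

$$M(x)=\bigl\langle\Phi(\theta(\cdot),u_2(x+d))-\Phi(\theta(\cdot),u_1(x))\bigr\rangle_x+O(\sqrt\epsilon).$$

Hence (8) gives $m_0|u_2(x+d)-u_1(x)|\le|M(x)|+C\sqrt\epsilon$. By (9),

$$(c_2-c_1)(b^\circ(x)-\beta_0)=u_1(x)-u_2(x+d)+O(\nu_0),$$

and (19) follows.

Next, for $0\le s_1\le s_2\le H-d$, the yaw equation in (1a) gives

$$\int_{s_1}^{s_2}\bigl(f_2(s+d)-f_1(s)\bigr)\mathrm ds=\frac{\rho(s_2)-\rho(s_1)}{a_3}+\int_{s_2}^{s_2+d}f_2-\int_{s_1}^{s_1+d}f_2.$$

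The right-hand side has modulus at most $K$. The integral of $M$ over an interval is an average of such integrals, and obeys the same bound. Since $M$ is continuous, the mean value theorem yields (20). ∎

Theorem 3.2 allows slip reversals and does not require Assumption 2.3. It leaves an error of order $\sqrt\epsilon+K/S$, which is now removed with the help of the identifier.

Under Assumption 2.3, fix $(D,q)$ from case 2 of Lemma 3.1, and let $\lambda_0=(1+q)/2$. Call an admissible point $x_*$ *balanced* if $|M^{\mathrm m}(x_*)|\le2\sqrt\epsilon$. This can be checked on the record. The observer consists of three steps.

1. Select a balanced point $x_*$. Set $b_0\triangleq b^\circ(x_*)$ and $N\triangleq\lfloor(H-x_*-W)/L_1\rfloor$.

2. For a trial value $b$, run the identifier (13) on $[x_*-\bar L,H]$, in units of $L_1$, with slip $u_1^b$ and force $f_1^{\mathrm m}$. Let $\theta^b$ be its $N$th stage, which is defined on $\mathcal I_{x_*}$. Form the difference between the predicted and measured imbalances,
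$$R(b)\triangleq\Bigl\langle\mathcal F_{L_2}[\theta^b,u_2^b(\cdot+d)]-\mathcal F_{L_1}[\theta^b,u_1^b]\Bigr\rangle_{x_*}-M^{\mathrm m}(x_*),\tag{21}$$
and apply the adaptive law
$$b_{j+1}=b_j-\frac{R(b_j)}{c_2-c_1},\qquad j=0,\dots,N-1.\tag{22}$$

3. Set $\hat\beta\triangleq b_N+\beta^{\mathrm m}$. Run (13) with $u_1^{b_N}$, and let $\hat\theta(x)$ be the value at $x$ of stage $\lfloor(H-x)/L_1\rfloor$. Compute $\hat z_i$ from (1b)–(1c), with $\hat\theta$ and $u_i^{b_N}$.

Only the record up to the present position $H$ is used. The main result of the paper is the following.

**Theorem 3.3.** *Suppose that $c_1\ne c_2$ and that Assumption 2.3 holds. There exist $\epsilon^*,\lambda\in(0,1)$ and $C>0$, depending only on $p,\Theta,\underline u,\bar u,c_1,c_2$, with the following properties. Consider any road, any solution satisfying Assumption 2.2 with $\epsilon\le\epsilon^*$, and any record with $\nu\le\sqrt\epsilon$.*

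1. *Every interval of admissible points of length $K/\sqrt\epsilon$ contains a balanced point.*
2. *If $x_*$ is balanced and $u_1\ge\underline u$ on $[x_*-\bar L,H]$, then the observer is well defined, and*
$$\sup_{s\in[0,H]}|\hat\beta(s)-\beta(s)|\le C\bigl(\lambda^N+\nu\bigr).\tag{23a}$$
*Furthermore, for almost every $x\in[x_*,H]$,*
$$|\hat\theta(x)-\theta(x)|\le C\bigl(\lambda^{(H-x)/L_1}+\lambda^N+\nu\bigr).\tag{23b}$$
*The bound (23b) also holds for $|\hat z_i(\xi,s)-z_i(\xi,s)|$ whenever $s-d_i-L_i\xi=x$ and $s\le H$.*

*Proof.* The first assertion follows from (20). For the second, the strategy is to show that a wrong trial value produces a proportionally wrong road, and that this road error cancels to leading order between the two axles in (21).

Write $\langle\cdot\rangle=\langle\cdot\rangle_{x_*}$, $v_1=u_1$, $v_2=u_2(\cdot+d)$, and $\mathsf u=u_1(x_*)\in[\underline u,\bar u]$. By (19), there is a constant $C_1\ge1$ such that

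$$|b_0-\beta_0|\le\eta,\qquad |v_i-\mathsf u|\le\eta\ \text{ on }\mathcal I_{x_*},\qquad \eta\triangleq C_1\sqrt\epsilon.$$

Let $e^*\triangleq\underline u/(4\max\{c_1,c_2\})$, and take $\epsilon^*\le\epsilon_0$ so small that $\eta\le\min\{e^*,\underline u/4\}$.

Consider a trial value $b$ with $e\triangleq b-\beta_0\in[-e^*,e^*]$. On $\mathcal I_{x_*}$, the quantities $v_i$, $v_i+c_ie$, and $\mathsf u+c_ie$ lie in $[\underline u/2,2\bar u]$. By (9) and $\nu\le\eta$, so does $u_1^b$ on $[x_*-\bar L,H]$. The true front slip is dominant there by Lemma 3.1. Theorem 3.1 therefore applies and gives

$$\|\theta^b-\theta\|_{L^\infty(\mathcal I_{x_*})}\le C\bigl(\lambda_0^N+|e|+\nu\bigr).\tag{24}$$

By (5b), (6), and (9),

$$R(b)=\sum_{i=1}^2(-1)^i\Bigl\langle\mathcal F_{L_i}[\theta^b,v_i+c_ie]-\mathcal F_{L_i}[\theta,v_i]\Bigr\rangle+O(\nu).$$

Apply (18b) to each summand, with $\tau=c_ie$ and with the same constant $\mathsf u$ for both axles. The two terms $\langle\Phi(\theta,\mathsf u)\rangle$ cancel, which leaves

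$$\begin{aligned}R(b)={}&\bigl\langle\Phi(\theta^b,\mathsf u+c_2e)-\Phi(\theta^b,\mathsf u+c_1e)\bigr\rangle\\&+O\Bigl(\sqrt\epsilon\bigl(\|\theta^b-\theta\|_{L^\infty(\mathcal I_{x_*})}+|e|\bigr)+\nu\Bigr).\end{aligned}$$

The leading term compares two slips on one and the same road $\theta^b$. By (8), it equals $m_b(c_2-c_1)e$ for some $m_b\in[m_0,1]$, whatever this road may be. Inserting (24) gives

$$\Bigl|\frac{R(b)}{c_2-c_1}-m_be\Bigr|\le C_2\bigl(\sqrt\epsilon\,|e|+\sqrt\epsilon\,\lambda_0^N+\nu\bigr).\tag{25}$$

Decrease $\epsilon^*$ so that $C_2\sqrt{\epsilon^*}\le m_0/2$ and $2C_2\sqrt{\epsilon^*}\le m_0e^*/2$. As long as $|b_j-\beta_0|\le e^*$, (22) and (25) imply

$$|b_{j+1}-\beta_0|\le\Bigl(1-\frac{m_0}2\Bigr)|b_j-\beta_0|+C_2\bigl(\sqrt\epsilon\,\lambda_0^N+\nu\bigr)\le e^*.$$

By induction, all iterates are well defined, and

$$|b_N-\beta_0|\le e^*\Bigl(1-\frac{m_0}2\Bigr)^N+\frac{2C_2}{m_0}\bigl(\lambda_0^N+\nu\bigr).$$

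With $\lambda\triangleq\max\{\lambda_0,1-m_0/2\}$, this proves (23a). Theorem 3.1, applied with $\hat u=u_1^{b_N}$, then gives (23b). The bound on the distributed states follows from (5b). ∎

In a sustained turn with exact sensors, $x_*$ can be fixed once and for all in $[\bar L,\bar L+K/\sqrt\epsilon]$. The error in the *present* sideslip then tends to zero exponentially as $H\to\infty$, uniformly over all roads. The rear patch lies a distance $d$ behind the front one, so its present state and friction are recovered up to $C(\lambda^{d/L_1}+\lambda^N)$.

**Remark 3.** Steady cornering satisfies the hypotheses on the motion, so no richness of the steering input is involved. The length $K/\sqrt\epsilon$ is only a worst-case waiting distance, since every zero of $M^{\mathrm m}$ is balanced. Also, $\epsilon$ is merely an upper bound, and it may always be increased to $\epsilon^*$.

### 3.3 Limits of chassis-based estimation

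The counterexamples are built around a steady turn on a homogeneous road. Let $\theta_0\in(\underline\theta,\bar\theta)$ and $u_0\in(\underline u,\bar u)$. Then (1)–(2) has the solution

$$\begin{gathered}u_i=u_0,\qquad f_i=f_0\triangleq\Phi(\theta_0,u_0),\qquad \rho=-(a_1+a_2)f_0,\\ \beta=\frac{u_0}{c_2}+l_2\rho,\qquad \delta_1=(l_1+l_2)\rho+\Bigl(\frac1{c_2}-\frac1{c_1}\Bigr)u_0,\qquad\delta_2=0.\end{gathered}\tag{26}$$

**Theorem 3.4** (Neutral steer). *If $c_1=c_2$, there is a continuum of steady turns with identical exact records, but with different sideslips and different friction parameters.*

*Proof.* For $c_1=c_2$, the record of (26) depends only on $f_0$. Since $\partial_\vartheta\Phi<0<\partial_{\mathsf u}\Phi$, the level set $\{\Phi=f_0\}$ contains a curve along which both $\theta_0$ and $u_0$, and hence $\beta$, vary strictly monotonically. ∎

Under its remaining hypotheses, the conclusion of Theorem 3.3 is therefore attainable if and only if $c_1\ne c_2$. The next result concerns the first term in (23b).

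**Theorem 3.5** (Necessity of the lag). *There exist $A,\gamma,h>0$, depending only on $p,\Theta,\theta_0,u_0$, such that for every $H>0$ and every lag $\Delta\ge0$ there is a road $\theta^*$ with the following properties.*

1. *The front force is exactly that of the homogeneous road: $\mathcal F_{L_1}[\theta^*,u_0](s)=f_0$ for all $s\le H$.*
2. *Almost everywhere on $[H-\Delta-hL_1,H-\Delta]$,*
$$|\theta^*-\theta_0|\ge\tfrac14A\,\mathrm e^{-\gamma\Delta/L_1}.\tag{27}$$
3. *For suitable steering inputs, (1)–(2) has a solution on $\theta^*$ with $u_1=u_2=u_0$, for which the signals of (26) form a record with $\nu\le C'\mathrm e^{-\gamma d/L_1}$. The constant $C'$ may depend on the vehicle, but not on $H$ or $\Delta$.*

*Proof.* For the first two assertions, translate and rescale so that $H=0$ and $L_1=1$. Define

$$Q(\xi)\triangleq p(\xi)G(\theta_0,u_0\xi),\qquad \mathcal Q(\varsigma)\triangleq\int_0^1Q(\xi)\mathrm e^{-\varsigma\xi}\,\mathrm d\xi.$$

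Integration by parts gives

$$\chi(\varsigma)\triangleq\varsigma^{n+1}\mathrm e^\varsigma\mathcal Q(\varsigma)=-Q^{(n)}(1)+\int_0^1Q^{(n+1)}(\xi)\mathrm e^{\varsigma(1-\xi)}\,\mathrm d\xi,\tag{28}$$

with $Q^{(n)}(1)=p_*G(\theta_0,u_0)\ne0$. In any half-plane where $\operatorname{Re}\varsigma$ is bounded above, the integral tends to zero as $|\varsigma|\to\infty$. Such a half-plane thus contains only finitely many zeros of $\mathcal Q$.

On the other hand, $\mathcal Q$ has infinitely many zeros. Otherwise, Hadamard's factorization theorem would make it a nonzero polynomial times $\mathrm e^{a\varsigma}$ with $a$ real, which is incompatible with its decay along the imaginary axis. Hence there is a zero $\gamma+\mathrm i\omega$ with $\gamma>0$. Choose $\gamma_1\in(\gamma,2\gamma)$ such that $\chi$ has no zero with real part $\gamma_1$.

Apply (11) with $D(\partial)=\partial^{n+1}$, slip $u_0$, and road $\theta_0+g$. Since $g=0$ produces a constant force, Taylor's formula gives $f^{(n+1)}(x+1)=(\mathcal Lg)(x)+\mathcal N[g](x)$, where

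$$(\mathcal Lg)(x)=Q^{(n)}(1)g(x)-\int_0^1Q^{(n+1)}(\xi)g(x+1-\xi)\,\mathrm d\xi.\tag{29}$$

The remainder satisfies $\mathcal N[0]=0$ and

$$|\mathcal N[g_1](x)-\mathcal N[g_2](x)|\le C(\|g_1\|+\|g_2\|)\|g_1-g_2\|,$$

with supremum norms over $[x,x+1]$. The operator $\mathcal L$ multiplies $\mathrm e^{\varsigma x}$ by $-\chi(\varsigma)$, and so it annihilates

$$\phi(x)\triangleq\mathrm e^{\gamma x}\cos(\omega(x+\Delta)).$$

Wiener's lemma (Gripenberg et al. 1990, Section 2.4) states the following. If $a\ne0$, $k\in L^1(\mathbb R)$, and the Fourier transform of $k$ never equals $-a$, then $g\mapsto ag+k*g$ has an inverse of the same form. After conjugation by $\mathrm e^{\gamma_1x}$, it shows that $\mathcal L$ is boundedly invertible on the space of measurable functions with finite norm $\|g\|_*\triangleq\sup_{x\in\mathbb R}\mathrm e^{-\gamma_1x}|g(x)|$.

On the ball $\|g\|_*\le A/2$, consider the map

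$$g\mapsto-\mathcal L^{-1}\bigl(1_{(-\infty,-1]}\,\mathcal N[A\phi+g]\bigr).$$

It uses only values on $(-\infty,0]$, where $|g|\le\frac12A\mathrm e^{\gamma x}$ and $|A\phi+g|\le\frac32A\mathrm e^{\gamma x}$. Because $\gamma_1<2\gamma$, its values have norm $O(A^2)$, and its Lipschitz constant is $O(A)$. The implied constants depend on $\theta_0,u_0$, but not on $\Delta$. For small $A$, the map therefore has a fixed point $g$.

Set $\theta^*=\theta_0+A\phi+g$ on $(-\infty,0]$ and $\theta^*=\theta_0$ elsewhere. For small $A$, this is a road. Its force satisfies $f^{(n+1)}=0$ on $(-\infty,0)$ and tends to $f_0$ at $-\infty$, so $f=f_0$ on $(-\infty,0]$. Moreover, for $x\le0$,

$$|\theta^*(x)-\theta_0|\ge A\mathrm e^{\gamma x}\bigl(\cos(\omega(x+\Delta))-\tfrac12\bigr),$$

which gives (27) for a small $h$ independent of $\Delta$.

For the last assertion, return to the original units. By (5b), the rear force at slip $u_0$ satisfies

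$$|f_2(s)-f_0|\le\tfrac32Au_0^2\,\mathrm e^{-\gamma(H+d-s)/L_1},\qquad s\le H.$$

Integrate (1a) with this force and $f_1=f_0$, taking the values (26) at $s=0$, and define the steering angles by (2). On $[0,H]$, both $\rho$ and $\beta$ differ from (26) by at most a constant times $\mathrm e^{-\gamma d/L_1}$, uniformly in $H$. If the signals of (26) are regarded as the record of this solution, then $\beta^{\mathrm m}=0$ and $\tilde u_i=\tilde f_1=0$. Hence $\nu=\|\beta-\beta_0\|_\infty+\|f_2-f_0\|_\infty$, and the claim follows. ∎

Any estimator fed with the record of (26) thus errs by at least $\frac18A\mathrm e^{-\gamma\Delta/L_1}$ at lag $\Delta$, on one of the two roads. For $\Delta=0$, this error does not decrease with the length of the record. The friction under the front tire is therefore out of reach once measurement errors of size $C'\mathrm e^{-\gamma d/L_1}$ are admitted. It is this quantity that the leading-edge sensor of Romano et al. (2026a) observes directly.

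The last result shows that a larger slip does not always make friction easier to estimate.

**Theorem 3.6** (Blind wavelengths). *Let $p(\xi)$ be proportional to $\mathrm e^{-\alpha\xi}$, with $0<\alpha<2$, and let $L=1$. There exist $\kappa_*,\omega>0$ such that, if $\theta_0u_0=\kappa_*$, the roads $\theta_A(x)=\theta_0+A\cos\omega x$ satisfy*

$$\|\mathcal F_1[\theta_A,u_0]-f_0\|_{W^{1,\infty}(\mathbb R)}=O(A^2)\qquad\text{as }A\to0.$$

*At this slip level, no estimator using a single contact satisfies (14).*

*Proof.* Up to a positive factor, $Q(\xi)=\mathrm e^{-\alpha\xi}(1-(1+\kappa\xi)\mathrm e^{-\kappa\xi})$, with $\kappa=\theta_0u_0$. For small $\kappa$, the number $\gamma_0=\psi(\kappa)-\alpha$ is positive, and Appendix A shows that $\int_0^1|Q'-\gamma_0Q|<Q(1)$. The identity

$$(\varsigma-\gamma_0)\mathrm e^\varsigma\mathcal Q(\varsigma)=-Q(1)+\int_0^1(Q'-\gamma_0Q)(\xi)\,\mathrm e^{\varsigma(1-\xi)}\,\mathrm d\xi$$

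then excludes zeros of $\mathcal Q$ with $\operatorname{Re}\varsigma\le0$.

As $\kappa\to\infty$, $\mathcal Q$ converges locally uniformly to $(1-\mathrm e^{-\varsigma-\alpha})/(\varsigma+\alpha)$. By Hurwitz's theorem, it eventually has a zero near $-\alpha+2\pi\mathrm i$. A further integration by parts in (28) shows that the zeros with $\operatorname{Re}\varsigma\le0$ remain bounded when $\kappa$ ranges over a compact subset of $\mathbb R_{>0}$. By the argument principle, some $\kappa_*$ must then give a zero $\mathrm i\omega$ on the imaginary axis. Since $\mathcal Q(0)>0$ and zeros come in conjugate pairs, one may take $\omega>0$.

At this value of $\kappa$, the terms of first order in $A$ vanish both in the force and, by (29), in its derivative. The roads $\theta_A$ and $\theta_0$ differ by $A$, whereas their data differ by $O(A^2)$. This contradicts (14) for small $A$ and large $k$. ∎

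## 4 An example from vehicle dynamics

The hypotheses are evaluated here for the vehicle of Romano et al. (2026a, Section 4.2). No simulations are reported.

That vehicle has $L_1=0.11$ m, $L_2=0.09$ m, $\sigma_1=165$ m$^{-1}$, and $\sigma_2=415$ m$^{-1}$. Thus $c_1=18.15$ and $c_2=37.35$, far from neutral steer. Its axle loads satisfy the static balance to within $0.2\%$, and both pressures are proportional to $\mathrm e^{-0.1\xi}$.

Since $\psi(5.8)>0.1$, Assumption 2.3 holds for $\bar\kappa\le5.8$. In steady state, this allows a force of about $82\%$ of the friction limit on the most slippery part of the road.

Since $0.8\,\psi(5)>0.1$, Theorem 3.1 applies whenever $\bar\kappa\le5$ and the slip, while bounded away from zero, drops by at most $20\%$ within any contact length. This covers, for instance, all friction profiles with coefficients between $0.2$ and $1$, at front slip angles up to $0.055$ rad.

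Finally, $d/L_1\approx24$. The identifier therefore completes about 23 stages on each piece of road before the rear tire reaches it.

The threshold $\epsilon^*$ obtained in the proof of Theorem 3.3 is conservative and has not been evaluated. It is not claimed to cover any particular transient manoeuvre of this vehicle.

## 5 Conclusions

For a single-track vehicle with distributed Dahl tires, static axle loads, and a common pressure shape, inertial and steering signals were shown to determine both the sideslip and an arbitrary measurable friction profile. The result holds in turns with slowly varying slip, under an explicit condition on pressure and slip level, and exactly when the vehicle is not neutral steer. The sideslip is recovered in real time. The friction is recovered with an error that decays exponentially with the lag, and no robust estimator can improve on the exponential form of this dependence. Open questions include a realistic value of $\epsilon^*$, reconstruction across slip reversals, and the effects of velocity-dependent friction, load transfer, and carcass flexibility.

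## References

Canudas-de-Wit, C., Tsiotras, P., Velenis, E., et al. (2003). Dynamic friction models for road/tire longitudinal interaction. *Vehicle System Dynamics* 39(3), 189–226.

Carnier, S., Corno, M., and Savaresi, S. M. (2023). Hybrid kinematic-dynamic sideslip and friction estimation. *Journal of Dynamic Systems, Measurement, and Control* 145.

Deur, J., Asgari, J., and Hrovat, D. (2004). A 3D brush-type dynamic tire friction model. *Vehicle System Dynamics* 42(3), 133–173.

Devasia, S., Chen, D., and Paden, B. (1996). Nonlinear inversion-based output tracking. *IEEE Transactions on Automatic Control* 41(7), 930–942.

Germani, A., Manes, C., and Pepe, P. (2002). A new approach to state observation of nonlinear systems with delayed output. *IEEE Transactions on Automatic Control* 47(1), 96–101.

Grip, H. F., Imsland, L., Johansen, T. A., Fossen, T. I., Kalkkuhl, J. C., and Suissa, A. (2008). Nonlinear vehicle side-slip estimation with friction adaptation. *Automatica* 44(3), 611–622.

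Gripenberg, G., Londen, S.-O., and Staffans, O. (1990). *Volterra Integral and Functional Equations*. Cambridge University Press.

Marro, G., and Zattoni, E. (2010). Unknown-state, unknown-input reconstruction in discrete-time nonminimum-phase systems: Geometric methods. *Automatica* 46(5), 815–822.

Ojala, R. (2026). Mapping tire-road friction coefficients along driven trajectories. arXiv:2610.14235.

Pólya, G. (1918). Über die Nullstellen gewisser ganzer Funktionen. *Mathematische Zeitschrift* 2, 352–383.

Romano, L., Aamo, O. M., Krstić, M., Åslund, J., and Frisk, E. (2026a). Boundary adaptive observer design for semilinear hyperbolic rolling contact ODE-PDE systems with uncertain friction. arXiv:2601.09223.

Romano, L., Aamo, O. M., Åslund, J., and Frisk, E. (2026b). Semilinear single-track vehicle models with distributed tyre friction dynamics. *Nonlinear Dynamics* 114, 138.

Romano, L., Aamo, O. M., Åslund, J., and Frisk, E. (2026c). Inverse-dynamics observer design for a linear single-track vehicle model with distributed tire dynamics. arXiv:2603.07499.

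Romano, L., Aamo, O. M., Krstić, M., Åslund, J., and Frisk, E. (2026d). Stability and stabilization of semilinear single-track vehicle models with distributed tire friction dynamics via singular perturbation analysis. arXiv:2602.08757.

Shao, L., Jin, C., Lex, C., et al. (2019). Robust road friction estimation during vehicle steering. *Vehicle System Dynamics* 57(4), 493–519.

Sierra, C., Tseng, E., Jain, A., and Peng, H. (2006). Cornering stiffness estimation based on vehicle lateral dynamics. *Vehicle System Dynamics* 44(sup1), 24–38.

## A Proof of Lemma 3.1

*Case 1.* For $w>0$,

$$G(\vartheta,w)=\int_0^w\tau\mathrm e^{-\vartheta\tau}\,\mathrm d\tau=\vartheta^{-2}\bigl(1-(1+\vartheta w)\mathrm e^{-\vartheta w}\bigr).$$

For $s\in(x,x+1]$, the quantity $w=w(x,s)$ satisfies $w\le u(s)/\varrho$ and $\vartheta w\le\bar\kappa$. Hence, almost everywhere,

$$\partial_s\log G(\vartheta,w(x,s))=\frac{u(s)}{w}\,\psi(\vartheta w)\ge\varrho\psi(\bar\kappa).$$

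Set $\gamma_0\triangleq\varrho\psi(\bar\kappa)-\alpha>0$ and $D(\partial)\triangleq\partial-\gamma_0$. The function $\Gamma(s)\triangleq p(s-x)G(\vartheta,w(x,s))$ satisfies $\Gamma'\ge\gamma_0\Gamma$ and $\Gamma(x)=0$. Therefore,

$$\int_x^{x+1}|\Gamma'-\gamma_0\Gamma|\,\mathrm ds=\Gamma(x+1)-\gamma_0\int_x^{x+1}\Gamma\,\mathrm ds.$$

The last integral is at least $\int_0^1p(\xi)G(\bar\theta,\underline u\xi)\,\mathrm d\xi>0$, while $\Gamma(x+1)\le p(1)G(\underline\theta,\bar u)$. This proves (12) with a uniform $q<1$.

*Case 2, under Assumption 2.3(a).* If $\|u'\|_\infty\le\epsilon_0$, then $u(s)\ge(1-\epsilon_0/\underline u)u(y)$ for $|s-y|\le1$. For small $\epsilon_0$, case 1 applies with $\varrho=1-\epsilon_0/\underline u$.

*Case 2, under Assumption 2.3(b).* Take $D(\partial)\triangleq\partial^2-4\partial+19$, and consider first a constant slip $\mathsf u\in[\underline u,\bar u]$. With $g(\xi)\triangleq\xi^3(1-\xi)$ and $\tau=\vartheta\mathsf ut\in[0,1]$,

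$$p(\xi)G(\vartheta,\mathsf u\xi)=6\mathsf u^2\int_0^1t\,g(\xi)\mathrm e^{-\tau\xi}\,\mathrm dt,\qquad |p_*|G(\vartheta,\mathsf u)=6\mathsf u^2\int_0^1t\,\mathrm e^{-\tau}\,\mathrm dt.$$

It thus suffices to compare the two integrands for each $\tau\in[0,1]$. A direct computation gives

$$\mathrm e^{\tau\xi}D(\partial)\bigl[g\,\mathrm e^{-\tau\xi}\bigr]=(g''-6g'+24g)+2(1-\tau)g'-(1-\tau)(5+\tau)g,$$

and

$$g''-6g'+24g=6\xi(1-\xi)(1-2\xi)^2\ge0.$$

The last polynomial has integral $1/5$. Moreover, $\int_0^1|g'|=27/128$ and $\int_0^1g=1/20$. Since $27/64+6/20<3/4$,

$$\mathrm e^\tau\int_0^1\Bigl|D(\partial)\bigl[g\,\mathrm e^{-\tau\xi}\bigr]\Bigr|\,\mathrm d\xi\le\mathrm e^\tau\Bigl(\frac15+\frac34(1-\tau)\Bigr)\le\frac34\,\mathrm e^{4/15}<0.98.$$

Hence (12) holds for constant slips with $q=0.98$.

Now let $\|u'\|_\infty\le\epsilon_0\le1$, and compare $u$ on $[x,x+1]$ with the constant $\mathsf u=u(x)$. The quantities $w$, $u$, and $u'$ change by at most $\epsilon_0$, so both sides of (12) change by $O(\epsilon_0)$. Since $G(\vartheta,w(x,x+1))\ge G(\bar\theta,\underline u)>0$, (12) holds with $q=0.99$ when $\epsilon_0$ is small. ∎

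## B Proof of Lemma 3.2

For every bounded function $g$ on $\mathcal I_x$ and every $\xi\in[0,1]$,

$$\bigl|\langle g(\cdot-L\xi)-g\rangle_x\bigr|\le\frac{2L}W\|g\|_\infty\le2\sqrt\epsilon\,\|g\|_\infty.\tag{30}$$

No regularity of $g$ is needed for this bound.

By (5b), replacing $u$ with $\mathsf u$ changes $\mathcal F_L$ by at most $2\eta$. Furthermore,

$$\mathcal F_L[\theta,\mathsf u](s)=\int_0^1p(\xi)Z(\theta(s-L\xi),\mathsf u\xi)\,\mathrm d\xi.$$

Applying (30) to $g=Z(\theta(\cdot),\mathsf u\xi)$ proves (18a).

For (18b), let $\Xi\triangleq\|\hat\theta-\theta\|_{L^\infty(\mathcal I_x)}+|\tau|$, and define

$$T(y,\xi,w)\triangleq Z(\hat\theta(y),w+\tau\xi)-Z(\theta(y),w),\qquad w_\xi(s)\triangleq\frac1L\int_{s-L\xi}^su.$$

All the slips involved are positive, so the difference of the two remainders equals

$$\frac1W\int_x^{x+W}\!\!\int_0^1p(\xi)\Bigl[T\bigl(s-L\xi,\xi,w_\xi(s)\bigr)-T(s,\xi,\mathsf u\xi)\Bigr]\mathrm d\xi\,\mathrm ds.$$

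For $w$ between $w_\xi(s)$ and $\mathsf u\xi$, both $w$ and $w+\tau\xi$ lie in $[0,2\bar u]$. The function $Z$ is smooth on $\Theta\times[0,2\bar u]$, and hence $|T|+|\partial_wT|\le C\Xi$ for such $w$ and almost every $y\in\mathcal I_x$.

Since $|w_\xi(s)-\mathsf u\xi|\le\eta$, replacing $w_\xi(s)$ with $\mathsf u\xi$ changes the double integral by at most $C\eta\Xi$. What remains is bounded by $C\sqrt\epsilon\,\Xi$, by (30) with $g=T(\cdot,\xi,\mathsf u\xi)$. As $\eta\ge\sqrt\epsilon$, this proves (18b). ∎
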